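\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\nint}{\operatorname{int}}
\newcommand{\nz}{\setminus\{0\}}
\newcommand{\fin}{\hfill$\lrcorner$}

\title{\LARGE\bf A short proof of the dominated splitting theorem\\
for path-complete $p$-dominant systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An elementary proof is given of the theorem, stated by Berger, Forni and
Jungers, that a path-complete $p$-dominant switching linear system has a
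unique dominated splitting of dimensions $p$ and $n-p$ along each admissible
bi-infinite signal. The exponential estimate is obtained by applying the
triangle inequality to a chord of the contracted cone. The proof needs no
$\mathcal S$-Lemma, Lyapunov inequality or projective metric, and the matrices
may be singular. It gives constants that depend only on the angle between the
image of a cone and the exterior of the next one.
\end{abstract}

\section{INTRODUCTION}

Invariant cones are a classical way to detect low-dimensional behavior.
A matrix with positive entries sends the nonzero vectors of the nonnegative
orthant into its interior, and their iterates line up with a single direction.
Cones that contain $p$-dimensional subspaces play the same role for $p$
directions \cite{FO91}. For time-varying systems, the conclusion takes the form
of a \emph{dominated splitting}: the state has two invariant components, one of
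which becomes exponentially small relative to the other.

Berger, Forni and Jungers \cite{BFJ18} brought this principle to switching
systems by attaching a quadratic cone to each state of an automaton. Their main
theorem asserts that contraction of these cones yields a dominated splitting.
For the proof they point to the arguments of \cite{FS19} and \cite{New04}.
The result, together with a converse, was later established in \cite{BJ21}.
The route indicated in \cite{BFJ18} converts the cone inclusions into matrix
inequalities by the $\mathcal S$-Lemma, and then estimates each component
separately. Another route, for invertible matrices, uses cross-ratios in
projective space \cite{BG09}.

In this paper, we read the estimate directly from the inclusions. Take a
trajectory $h$ inside the cones and a trajectory $v$ outside them, and consider
the real numbers $a$ for which $h+av$ lies in the contracted cone. The diameter
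of this set measures $|h|/|v|$. By the triangle inequality, it grows by a fixed
factor at every step. Since this argument concerns just two trajectories, any
invariant subspaces lying respectively inside and outside the cones form a
dominated splitting, and compactness provides such subspaces.

Section~\ref{sec-systems} recalls the definitions and introduces the one
constant on which the proof depends. Section~\ref{sec-splitting} states and
proves the theorem. Section~\ref{sec-conclusions} compares the argument with
earlier ones.

\section{PATH-DOMINANT SYSTEMS AND THEIR GAP}
\label{sec-systems}

\subsection{Contracted cones}

We use the setting of \cite{BFJ18}. Given matrices
$A_1,\ldots,A_N\in\RR^{n\times n}$, possibly singular, consider
\begin{equation}\label{eq-sys}
x(t+1)=A_{\sigma(t)}\,x(t),
\end{equation}
where the signal $\sigma(\cdot)$ ranges over a language
$\calL\subseteq\Sigma^\ZZ$ and $\Sigma=\{1,\ldots,N\}$. A \emph{trajectory} is a
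solution of \eqref{eq-sys} on an interval of $\ZZ$. The norm $|\cdot|$ is
Euclidean.

An \emph{automaton} consists of a finite set $Q$ of states and a set
$\delta\subseteq Q\times\Sigma\times Q$ of transitions. It is
\emph{path-complete} for $\calL$ if each $\sigma(\cdot)\in\calL$ labels a
\emph{path}, that is, a sequence $(q_t)_{t\in\ZZ}$ with
$(q_t,\sigma(t),q_{t+1})\in\delta$ for all $t$. A \emph{quadratic $p$-cone} is a
set $\{x: x^\top Px\le0\}$, where $P$ is symmetric with $p$ negative and $n-p$
positive eigenvalues.

\begin{definition}[\cite{BFJ18}]
System \eqref{eq-sys} is \emph{path-complete $p$-dominant} if there are a
path-complete automaton for $\calL$ and quadratic $p$-cones $\calK_q$, $q\in Q$,
with
\begin{equation}\label{eq-contr}
A_i(\calK_q\nz)\subseteq\nint\calK_r
\end{equation}
for all $(q,i,r)\in\delta$.\fin
\end{definition}

We assume $0<p<n$; otherwise the splitting is trivial and there is nothing to
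prove. Each $\calK_q$ is closed and is preserved by multiplication by real
scalars. By diagonalizing $P$, we see that $\calK_q$ contains a subspace of
dimension $p$ and that $\nint\calK_q$ is disjoint from a subspace of dimension
$n-p$. In particular, $0\notin\nint\calK_q$. No other property of the cones will
be used.

\subsection{The gap}

\begin{proposition}\label{pro-gap}
If \eqref{eq-contr} holds, there is an $\eta\in(0,1]$, called a \emph{gap}, such
that
\begin{equation}\label{eq-gap}
|y-z|\ge\eta\max\{|y|,|z|\}
\end{equation}
for all $(q,i,r)\in\delta$, $y\in A_i\calK_q$ and $z\notin\nint\calK_r$.\fin
\end{proposition}

\begin{proof}
For each transition, the pairs of unit vectors $x\in\calK_q$,
$z\notin\nint\calK_r$ form a compact set. By \eqref{eq-contr}, $A_ix$ and $z$ are
linearly independent, so the sine of their angle is continuous and positive on
this set. Let $\eta$ be its least value over the finitely many transitions.
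Nonzero vectors $y,z$ at angle $\theta$ satisfy
$|y-z|\ge\max\{|y|,|z|\}\sin\theta$, which gives \eqref{eq-gap}. If $y$ or $z$ is
zero, \eqref{eq-gap} holds because $\eta\le1$.
\end{proof}

\begin{example}\label{exa-diag}
Take a single matrix $A=\operatorname{diag}(1,\mu)$ with $0<\mu<1$. It maps the
cone $|x_2|\le|x_1|$ onto the cone $|x_2|\le\mu|x_1|$. The largest gap is
$\eta=(1-\mu)/\sqrt{2+2\mu^2}$.\fin
\end{example}

\section{THE DOMINATED SPLITTING}
\label{sec-splitting}

\subsection{Statement}

Fix $\sigma(\cdot)\in\calL$. Write $A(t)=A_{\sigma(t)}$ and
$\Phi(t,s)=A(t-1)\cdots A(s)$, with $\Phi(s,s)=I$. Let $\calH=\{H(t)\}_{t\in\ZZ}$
and $\calV=\{V(t)\}_{t\in\ZZ}$ be collections of subspaces of dimensions $p$ and
$n-p$. They are \emph{paired} if $\RR^n=H(t)\oplus V(t)$ for all $t$; we then
write $\bar H(t)$ and $\bar V(t)$ for the two projections of this direct sum.
They are \emph{forward invariant} if, for all $t$,
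\begin{equation}\label{eq-inv}
A(t)H(t)\subseteq H(t+1),\quad A(t)V(t)\subseteq V(t+1).
\end{equation}

\begin{definition}
Paired, forward invariant collections of dimensions $p$ and $n-p$ form a
\emph{dominated splitting} if there are $C\ge1$ and $\rho\in(0,1)$ such that, for
all $s\le t$ and all $x$ with $\bar H(s)x\ne0$, we have
$\bar H(t)\Phi(t,s)x\neq0$ and
\begin{equation}\label{eq-dom}
\frac{|\bar V(t)\Phi(t,s)x|}{|\bar H(t)\Phi(t,s)x|}
\le C\rho^{t-s}\,\frac{|\bar V(s)x|}{|\bar H(s)x|}.
\end{equation}
\fin
\end{definition}

By \eqref{eq-inv}, the two components of a trajectory are themselves
trajectories. The condition therefore says that trajectories $h,v$ with
$h(s)\in H(s)\nz$ and $v(s)\in V(s)$ satisfy, for all $t\ge s$,
\begin{equation}\label{eq-traj}
h(t)\ne0,\qquad
\frac{|v(t)|}{|h(t)|}\le C\rho^{t-s}\,\frac{|v(s)|}{|h(s)|}.
\end{equation}

The next statement is \cite[Theorem~3]{BFJ18}, with explicit constants that do
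not depend on the signal.

\begin{theorem}[Dominated splitting]\label{thm-main}
Let \eqref{eq-sys} be path-complete $p$-dominant, with gap $\eta$. Every signal
$\sigma(\cdot)\in\calL$ has exactly one dominated splitting of dimensions $p$ and
$n-p$. This splitting satisfies \eqref{eq-dom} with
\[
\rho=\frac1{1+\eta},\qquad C=\frac{1+\eta}{\eta^2}.
\]
\fin
\end{theorem}

\begin{remark}
In \cite{BFJ18}, uniqueness and \eqref{eq-dom} are listed as two items. They have
to be read together, because invariance alone does not determine the collections:
in Example~\ref{exa-diag}, the two coordinate axes form an invariant pair in
either order. The restriction $\bar H(s)x\ne0$ only excludes division by
zero.\fin
\end{remark}

\subsection{Growth of chords}

Choose a path $(q_t)$ labeled by $\sigma(\cdot)$, and put
\begin{gather*}
K(t)=\calK_{q_t},\qquad L(t)=\RR^n\setminus\nint K(t),\\
D(t)=A(t-1)K(t-1).
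\end{gather*}
By \eqref{eq-contr}, $D(t)\subseteq K(t)$ and $D(t)\cap L(t)=\{0\}$. Moreover,
\begin{align}
x\in K(t)\nz\ &\Rightarrow\ A(t)x\in D(t+1)\nz,\label{eq-fwd}\\
A(t)x\in L(t+1)\ &\Rightarrow\ x\in L(t).\label{eq-bwd}
\end{align}
The following estimate is the core of the proof; see Figure~\ref{fig-chord}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.9,>=latex]
\fill[black!8] (0,0)--(4.6,2.3)--(4.6,-1.84)--cycle;
\fill[black!22] (0,0)--(4.6,1.38)--(4.6,-0.92)--cycle;
\draw (4.6,2.3)--(0,0)--(4.6,-1.84);
\draw[dashed] (3,-1.7)--(3,2);
\draw[very thick] (3,-0.6)--(3,0.9);
\draw[->,thick] (3,0.9)--(3,1.4);
\draw[->,thick] (3,-0.6)--(3,-1.1);
\fill (3,0.9) circle (1.6pt);
\fill (3,-0.6) circle (1.6pt);
\draw[->] (0,0)--(3,0) node[pos=0.75,above] {\small$h(k)$};
\draw[->] (0,0)--(0,1.2) node[left] {\small$v(k)$};
\node at (4,0.2) {\small$D(k)$};
\node at (4.1,1.62) {\small$K(k)$};
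\end{tikzpicture}
\caption{A chord of $D(k)$ parallel to $v(k)$. Each endpoint $y$ can be moved
outward by $\eta|y|$ without leaving $K(k)$. This multiplies the length of the
chord by at least $1+\eta$.}
\label{fig-chord}
\end{figure}

\begin{proposition}\label{pro-chord}
Let $s<t$, and let $h,v$ be trajectories on $\{s,\ldots,t\}$ with
$h(s)\in D(s)\nz$ and $v(t)\in L(t)$. Then $h(t)\ne0$ and
\[
\frac{|v(t)|}{|h(t)|}\le
\frac{1}{\eta^2(1+\eta)^{t-s-1}}\,\frac{|v(s)|}{|h(s)|}.
\]
\fin
\end{proposition}

\begin{proof}
By \eqref{eq-fwd}, $h(k)\in D(k)\nz$ for $s\le k\le t$. We may assume $v(t)\ne0$,
so that no $v(k)$ vanishes. Let $\ell(k)$ be the diameter of the set
\[
J(k)=\{a\in\RR:\ h(k)+a\,v(k)\in D(k)\},
\]
which contains $0$. By \eqref{eq-gap}, the closed ball of radius $\eta|y|$ around
any $y\in D(k)$ lies in the closed set $K(k)$. Hence $A(k)$ maps this ball into
$D(k+1)$. For $k<t$ and $a\in J(k)$, it follows that
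\begin{equation}\label{eq-step}
a\pm\eta\,\frac{|h(k)+a\,v(k)|}{|v(k)|}\in J(k+1).
\end{equation}

At the first step, \eqref{eq-step} with $a=0$ gives
\begin{equation}\label{eq-first}
\ell(s+1)\ge2\eta\,|h(s)|/|v(s)|.
\end{equation}

At any step, take $a\le b$ in $J(k)$, and use \eqref{eq-step} to move $a$ to the
left and $b$ to the right. Since
\[
|h(k)+a\,v(k)|+|h(k)+b\,v(k)|\ge(b-a)\,|v(k)|,
\]
the new points are at least $(1+\eta)(b-a)$ apart. Thus
\begin{equation}\label{eq-grow}
\ell(k+1)\ge(1+\eta)\,\ell(k).
\end{equation}

At the final time, let $a\in J(t)$. Applying \eqref{eq-gap} to $y=h(t)+a\,v(t)$
and $z=a\,v(t)$ gives $|h(t)|\ge\eta\,|a|\,|v(t)|$. Thus
\begin{equation}\label{eq-last}
\ell(t)\le2\eta^{-1}\,|h(t)|/|v(t)|.
\end{equation}
The claim follows by chaining \eqref{eq-first}, \eqref{eq-grow} and
\eqref{eq-last}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm-main}}

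\emph{Existence.}
For each $m\ge1$, choose a $p$-dimensional subspace $H_m(-m)\subseteq K(-m)$, and
set $H_m(t+1)=A(t)H_m(t)$ for $t\ge-m$. By \eqref{eq-fwd}, $H_m(t)$ has dimension
$p$ and lies in $K(t)$. Choose also an $(n-p)$-dimensional subspace
$V_m(m)\subseteq L(m)$. Going backward, let $V_m(t)$ be any $(n-p)$-dimensional
subspace of the preimage of $V_m(t+1)$ under $A(t)$. There is one, since taking a
preimage does not increase codimension. By \eqref{eq-bwd}, $V_m(t)\subseteq L(t)$.

The subspaces of a given dimension form a compact set (identify them with their
orthogonal projectors). Along a diagonal subsequence, therefore, $H_m(t)\to H(t)$
and $V_m(t)\to V(t)$ for every $t\in\ZZ$. The inclusions $H(t)\subseteq K(t)$,
$V(t)\subseteq L(t)$ and \eqref{eq-inv} are closed conditions, so they hold for
the limits. By \eqref{eq-fwd}, $A(t-1)$ is injective on $H(t-1)$, whence
\[
H(t)=A(t-1)H(t-1)\subseteq D(t).
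\]
As $D(t)\cap L(t)=\{0\}$, the collections are paired. Proposition~\ref{pro-chord}
now gives \eqref{eq-traj}, with the stated constants, for $s<t$. For $s=t$ it
holds because $C\ge1$.

\smallskip
\emph{Uniqueness of $\calV$.}
Let $(\calH,\calV)$ and $(\calH',\calV')$ be dominated splittings. Consider
trajectories $v,x$ with $v(s)\in V(s)$ and $x(s)\notin V(s)$, and write $x=h+w$
along $\calH\oplus\calV$. For large $t$, \eqref{eq-traj} gives
$|v(t)|+|w(t)|<|h(t)|$, and so $|v(t)|<|x(t)|$. The same holds with $\calV'$ in
place of $\calV$. If $V(s)\ne V'(s)$, then, the dimensions being equal, we can
choose $v(s)\in V(s)\setminus V'(s)$ and $x(s)\in V'(s)\setminus V(s)$. For large
$t$, each of $v(t)$ and $x(t)$ is then strictly shorter than the other, which is
absurd. Hence $\calV=\calV'$.

\smallskip
\emph{Uniqueness of $\calH$.}
Take constants $C,\rho$ valid for both splittings, and fix $t$ and
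$x(t)\in H'(t)\nz$. For $s<t$, the map $\Phi(t,s):H'(s)\to H'(t)$ is injective by
\eqref{eq-traj}, hence onto. So $x(t)$ is the endpoint of a trajectory $x$ with
$x(s)\in H'(s)\nz$. Write $x=h+v$ along $\calH\oplus\calV$. Since $\calV=\calV'$,
we have $h(s)\ne0$, and \eqref{eq-traj} applies to $v$ in both splittings:
\begin{align*}
|v(t)|\,|h(s)|&\le C\rho^{t-s}\,|v(s)|\,|h(t)|,\\
|v(t)|\,|x(s)|&\le C\rho^{t-s}\,|v(s)|\,|x(t)|.
\end{align*}
Adding these and using $|v(s)|\le|h(s)|+|x(s)|$, we get
\[
|v(t)|\le C\rho^{t-s}\big(|h(t)|+|x(t)|\big).
\]
The components $h(t),v(t)$ of $x(t)$ do not depend on $s$. Letting $s\to-\infty$
gives $v(t)=0$. Thus $H'(t)\subseteq H(t)$, and equality follows from the
dimensions.\hfill$\blacksquare$

\begin{remark}
The rate has the right order as $\eta\to0$. The theorem gives
$\rho=1-\eta+O(\eta^2)$, while in Example~\ref{exa-diag} the smallest valid rate
is $\mu\ge1-2\eta$.\fin
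\end{remark}

\section{CONCLUSIONS}
\label{sec-conclusions}

We have derived the dominated splitting theorem of \cite{BFJ18} from compactness,
dimension counting and the triangle inequality. The theorem is known; the
contribution is the chord argument of Proposition~\ref{pro-chord} and the steps
that it makes unnecessary.

The Lyapunov route of \cite{BFJ18} and \cite[Theorem~1]{FS19} starts from matrix
inequalities. To get them from \eqref{eq-contr}, one needs the
$\mathcal S$-Lemma, a duality theorem for pairs of quadratic forms. One then
proves one growth estimate where the forms are negative and another where they
are positive, and compares the forms with the norm on each invariant subspace.
Here all these steps are replaced by the gap and the three inequalities
\eqref{eq-first}--\eqref{eq-last}. The Lyapunov route does give additional
information, namely separate bounds on the two components in terms of the rates
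in the matrix inequalities, but this is not part of the theorem.

The closest geometric proof is that of Bochi and Gourmelon
\cite[Theorem~B]{BG09}, who credit the idea to Bonatti. For invertible matrices,
they show by cross-ratios that the intersection of the iterated cones is a linear
subspace, repeat this for the inverse system, and conclude by a further criterion
for domination. The present proof never has to identify such an intersection, and
it obtains the exponential rate directly. Like theirs, it is not specific to
quadratic cones: it applies to any finite family of cones with the properties
listed after \eqref{eq-contr}.

Several ingredients are borrowed. Measuring how far one can travel along a line
inside a cone is the idea behind Hilbert's metric and Birkhoff's contraction
theorem \cite{Bir57}. Splitting theorems for general cones of rank $p$, also in
Banach spaces, are due to Tere\v{s}\v{c}\'ak \cite{Ter96} and to Lian and Wang
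\cite{LW15}, and our gap is a version of the separation index of \cite{LW15},
\cite{Fen26}. Constructing invariant subspaces as limit points is standard in
hyperbolic dynamics \cite[Section~6.2]{KH95}. So is proving uniqueness by
comparing growth; see \cite[Proposition~2.1]{Sam14} and, for singular maps,
\cite[Proposition~2.6]{LPPR21}. The latter paper also gives a cone criterion for
maps with critical points.

\begin{thebibliography}{99}

\bibitem{BFJ18}
G.~O. Berger, F.~Forni, and R.~M. Jungers, ``Path-complete $p$-dominant switching
linear systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018,
pp.~6446--6451. arXiv:1808.09757.

\bibitem{BJ21}
G.~O. Berger and R.~M. Jungers, ``$p$-dominant switched linear systems,''
\emph{Automatica}, vol.~132, 109801, 2021.

\bibitem{Bir57}
G.~Birkhoff, ``Extensions of Jentzsch's theorem,'' \emph{Trans. Amer. Math.
Soc.}, vol.~85, pp.~219--227, 1957.

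\bibitem{BG09}
J.~Bochi and N.~Gourmelon, ``Some characterizations of domination,''
\emph{Math. Z.}, vol.~263, pp.~221--231, 2009.

\bibitem{Fen26}
L.~Feng, ``On the persistence of $k$-exponential separation of linear cocycles
under a small perturbation,'' arXiv:2606.15718, 2026.

\bibitem{FS19}
F.~Forni and R.~Sepulchre, ``Differential dissipativity theory for dominance
analysis,'' \emph{IEEE Trans. Automat. Control}, vol.~64, 2019. arXiv:1710.01721.

\bibitem{FO91}
G.~Fusco and W.~M. Oliva, ``A Perron theorem for the existence of invariant
subspaces,'' \emph{Ann. Mat. Pura Appl.}, vol.~160, pp.~63--76, 1991.

\bibitem{KH95}
A.~Katok and B.~Hasselblatt, \emph{Introduction to the Modern Theory of Dynamical
Systems}. Cambridge University Press, 1995.

\bibitem{LW15}
Z.~Lian and Y.~Wang, ``On random linear dynamical systems in a Banach space.
I. Multiplicative ergodic theorem and Krein--Rutman type theorems,''
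arXiv:1507.00427, 2015.

\bibitem{LPPR21}
C.~Lizana, R.~Potrie, E.~R. Pujals, and W.~Ranter, ``Robust transitivity and
domination for endomorphisms displaying critical points,'' arXiv:2106.03291, 2021.

\bibitem{New04}
S.~Newhouse, ``Cone-fields, domination, and hyperbolicity,'' in \emph{Modern
Dynamical Systems and Applications}. Cambridge University Press, 2004,
pp.~419--432.

\bibitem{Sam14}
M.~Sambarino, ``A (short) survey on dominated splitting,'' arXiv:1403.6050, 2014.

\bibitem{Ter96}
I.~Tere\v{s}\v{c}\'ak, ``Dynamics of $C^1$ smooth strongly monotone discrete-time
dynamical systems,'' preprint, Comenius University, Bratislava.

\end{thebibliography}
\end{document}
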